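\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Minimax rates and exact solvability conditions for tracking a manoeuvring leader over noisy switching digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order followers with a common clock measure noisy relative positions and exchange no messages. The leader deviates from a known trajectory by an unknown function whose $p$th derivative, $p\ge2$, is bounded by $b(t)$. The digraph may be unbalanced and state dependent. It need only be jointly rooted at the leader, with a fixed contact time, over windows of length $T(t)$. Suppose that $T$ and $t^\beta b$ are nondecreasing for some $\beta$, and that $T/t$ and $b$ are nonincreasing. We prove that all such leaders can be tracked in mean square over all such digraphs if and only if $T/t\to0$ and $bT^p\to0$. The minimax mean square error is then of order $\max\{T/t,(bT^p)^{2/(2p+1)}\}$. An integral test decides almost sure tracking in the same worst-case sense. The upper bounds are attained by distributed protocols that use $T$, $b$, the contact time and the network size, while the lower bounds hold even for nonlinear centralized protocols. If the unknown $p$th derivative is $O(t^{-p-1/2})$ and $T=o(t/\log^2t)$, a protocol using none of these data loses at most a factor $\log^2t$.
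\end{abstract}

\noindent\textbf{Key words:} Multi-agent systems, leader-follower, measurement noise, joint connectivity, minimax rate, almost sure convergence.

\section{Introduction}

A follower that measures its neighbors through noise must average over long periods. If the leader manoeuvres, old measurements become useless, and if the links are rarely active, few new ones arrive. The question is when these effects still permit exact asymptotic tracking.

\citet{hufeng} added measurement noise to the active-leader problem of \citet{hong}. Their main theorem gives mean square tracking under switching digraphs with a dwell time, provided that at every instant the leader is globally reachable and the follower graph is balanced. They write the leader's velocity as $\alpha(t)\mathbf v_0(t)$, where $\dot{\mathbf v}_0$ and the square integrable gain $\alpha$ are known. The unknown part of the velocity is therefore a constant multiple of $\alpha$. This excludes an unknown constant velocity as well as unknown manoeuvres.

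Other work addresses either the network or the leader. For leaderless first-order consensus, \citet{lizhang} treated jointly connected balanced digraphs, and \citet{huang} removed balance. \citet{chen} let the connectivity windows grow like $t^\phi$. For balanced digraphs and a common decreasing gain, they found the critical exponent $\phi=1/2$ and, below it, the worst-case rate $t^{-(1-2\phi)}$. For noisy leader following, \citet{djaidja} assumed a known constant velocity. \citet{cheng} obtained rates $t^{-s}$, $s<1$, for linear agents on a fixed digraph, with full state measurements and a convergent leader. \citet{wang} used binary measurements to track a convergent leader exactly and a bounded one approximately. Polynomial leaders have been handled with chains of integrators \citep{chengpi}, and recent deterministic results allow unstable dynamics over jointly connected networks \citep{chenliu,koo}. To our knowledge, the trade-off between noise, unknown manoeuvres and intermittent connectivity has not been determined.

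We determine it here. Let $b(t)$ bound the $p$th derivative of the unknown part of the leader's motion, and let $T(t)$ be the length of the connectivity windows, both subject to the monotonicity assumption A2 below. Put
\begin{equation}\label{Theta}
\Lambda(t)=\min\{t,\ b(t)^{-1/p}\},\qquad \Theta(t)=\Lambda(t)/T(t).
\end{equation}
Thus $\Theta$ counts the windows in the part of the past over which the unknown motion is close to a polynomial. Tracking of every admissible leader over every admissible topology is possible in mean square exactly when $\Theta\to\infty$. It is possible almost surely exactly when $\int e^{-c\Theta}dt/\Lambda<\infty$ for every $c>0$ (Theorem \ref{solv}). We also find the minimax rates for the position and its first $p-1$ derivatives (Theorem \ref{rate}). For example, with an unknown constant velocity and windows $t^\phi$, the critical exponent is $1$ and the rate is $t^{-(1-\phi)}$. No balance or dwell time is needed.

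Several ingredients are borrowed. The scaling of the estimator gains and the exponent $2/(2p+1)$ come from on-line estimation by a single observer with uninterrupted measurements \citep{chow}. The error coordinates are the usual normal form for relative degree one. The testing arguments are standard in nonparametric statistics \citep{tsybakov}. Soft thresholding is taken from \citet{donoho}, and thresholds have been used in noisy consensus by \citet{shi}. The main new step is a pathwise estimate for a protocol that normalizes each link by its own contact time (Lemma \ref{master}).

Section \ref{form} states the problem. Section \ref{design} presents the protocol and proves the results, including the removal of balance, at a larger gain, for the original protocol of Hu and Feng. Section \ref{ex} evaluates the criteria on an example, and Section \ref{con} concludes.

We write $\chi_S$ for an indicator function, $\mathbf 1_S$ for an indicator vector, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Negative powers of $0$ equal $\infty$. Positive constants $c,C$ may change from line to line.

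\section{Problem formulation}\label{form}

\subsection{Preliminaries}

The leader is vertex $0$ and the followers are $1,\dots,n$. We put $a_{ij}(t)=1$ if follower $i$ measures agent $j\ne i$ at time $t\ge1$, and $a_{ij}(t)=0$ otherwise. For a nonempty $S\subseteq\{1,\dots,n\}$, the \emph{cut} $\partial S$ consists of the pairs $(i,j)$ with $i\in S$ and $j\in\{0,\dots,n\}\setminus S$. It has at most $n^2$ elements. Vertex $0$ is globally reachable exactly when every cut contains an active link.

Let $w_{ij}$ be independent standard Brownian motions with respect to a common filtration. Given a \emph{contact time} $\tau>0$ and a function $T\ge\tau$, we assume the following.
\begin{itemize}
\item[A1] The $a_{ij}$ are progressively measurable, and on every sample path
\[
\sum_{(i,j)\in\partial S}\int_t^{t+T(t)}a_{ij}(s)\,ds\ge\tau\qquad\text{for all $t\ge1$ and all cuts $\partial S$}.
\]
\end{itemize}

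\begin{rem}
The switching may depend on past states and noises. The topologies of \citet{hufeng} satisfy A1 with $T\equiv\tau=1$.
\end{rem}

In place of a quadratic Lyapunov function we use an ordered weighted $\ell_1$ norm. Let $\delta=1/(4n)$ and $\kappa=\delta^n/4$. For $x\in\mathbf R^n$, let $|x|_{(1)}\ge\dots\ge|x|_{(n)}$ be the ordered moduli of its entries, and put
\[
V(x)=\sum_{j=1}^n\delta^{j-1}|x|_{(j)}.
\]
This is the maximum of $\sum_j\delta^{j-1}|x_{\pi(j)}|$ over permutations $\pi$. Hence $V$ is a norm, it is monotone in the moduli, and $\|x\|_\infty\le V(x)\le\frac43\|x\|_\infty$. The next lemma is a one-step form of the classical contraction property of rooted averaging.

\begin{lem}\label{norm}
Let $P\in\mathbf R^{n\times n}$ be nonnegative, with row sums at most $1$ and diagonal entries at least $1/2$. Suppose that every nonempty $S\subseteq\{1,\dots,n\}$ contains an $i$ with $\sum_{j\in S}P_{ij}\le1-\delta$. Then $V(Px)\le(1-\kappa)V(x)$ for all $x$.
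\end{lem}

\begin{proof}
Let $|S|=j$. The entries of $P\mathbf 1_S$ indexed by $S$ are at most $1$, one of them is at most $1-\delta$, and those outside $S$ are at most $1/2$. Therefore
\[
V(P\mathbf 1_S)\le V(\mathbf 1_S)-\delta^j+\tfrac12\sum_{l>j}\delta^{l-1}
\le V(\mathbf 1_S)-\tfrac13\delta^j\le(1-\kappa)V(\mathbf 1_S).
\]
For general $x$, let $S_j$ index the $j$ largest moduli, and put $\Delta_j=|x|_{(j)}-|x|_{(j+1)}$ with $|x|_{(n+1)}=0$. The vector of moduli is $\sum_j\Delta_j\mathbf 1_{S_j}$, and $V(x)=\sum_j\Delta_jV(\mathbf 1_{S_j})$. Monotonicity and the triangle inequality give $V(Px)\le\sum_j\Delta_jV(P\mathbf 1_{S_j})$, which proves the claim.
\end{proof}

The second lemma controls noise averaged over a random set of times.

\begin{lem}\label{noise}
Let $w$ be a Brownian motion, let $a$ be progressively measurable with values in $\{0,1\}$, and let $0\le\varrho'\le\varrho$ with $\varrho>0$. Put $D=\int a\,dt$ and $\xi=\varrho'D^{-1}\int a\,dw$, the integrals being over a fixed bounded interval. For $d>0$ and $\lambda\ge0$,
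\[
E\big[(|\xi|-\lambda/\sqrt D)_+^2\,\chi_{\{D\ge d\}}\big]\le16\varrho^2d^{-1}e^{-\lambda^2/(4\varrho^2)}.
\]
\end{lem}

\begin{proof}
Let $s=2^kd$, $k\ge0$. Let $M$ be the maximal modulus of the martingale $\varrho'\int a\,dw$, stopped when $\int a\,dt$ reaches $2s$. The exponential martingale inequality gives $\Pr(M\ge x)\le2e^{-x^2/(4\varrho^2s)}$. On $\{s\le D<2s\}$ we have $(|\xi|-\lambda/\sqrt D)_+\le(M-\lambda\sqrt s)_+/s$. This event therefore contributes at most
\[
s^{-2}\int_0^\infty4x\,e^{-(\lambda^2s+x^2)/(4\varrho^2s)}dx=8\varrho^2s^{-1}e^{-\lambda^2/(4\varrho^2)}.
\]
Sum over $k$.
\end{proof}

\subsection{Leader-following problem}

Positions are scalar, and the initial positions are deterministic. The agents obey
\[
\dot x_i=u_i\quad(i=1,\dots,n),\qquad x_0=r+f,
\]
where $r$ is a known locally absolutely continuous trajectory. Fix an integer $p\ge2$. The unknown $f$ belongs to the class $\mathcal F_b$ of $C^{p-1}$ functions for which $f^{(p-1)}$ is locally absolutely continuous and $|f^{(p)}|\le b$ almost everywhere. For $p=2$ this is a second-order leader with unknown initial position and velocity, whose acceleration is known to within $b(t)$. We assume:
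\begin{itemize}
\item[A2] $T$ is nondecreasing and $T(t)/t$ is nonincreasing. The function $b\ge0$ is nonincreasing, and $t^\beta b(t)$ is nondecreasing for some $\beta\ge1$.
\end{itemize}
The case $b\equiv0$ is included. Follower $i$ knows the time, the indicators $a_{ij}$ of its own links, and the measurements
\begin{equation}\label{meas}
dz_{ij}=a_{ij}\big[(x_i-x_j)\,dt+\varrho_{ij}\,dw_{ij}\big],\qquad0\le\varrho_{ij}\le\varrho .
\end{equation}
At least one possible link to the leader is noisy, say $\varrho_{10}>0$. We write $\eta_{i0}=x_i-r$, and $\eta_{il}$ for follower $i$'s estimate of $f^{(l)}$, $1\le l<p$. The tracking error is $e_i=x_i-x_0=\eta_{i0}-f$.

A \emph{protocol} is a causal rule that produces controls and estimates from the measurements. It may be nonlinear, randomized or centralized. It is \emph{distributed} if each follower uses only its own measurements and fixed design data. Since $dz_{i0}=a_{i0}\eta_{i0}\,dt-dY_i$, where
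\begin{equation}\label{Y}
dY_i=a_{i0}(f\,dt-\varrho_{i0}\,dw_{i0}),
\end{equation}
the function $f$ enters the loop only through the $Y_i$. We require protocols to be well posed: the $\eta_{il}(t)$ must be measurable functions, the same for every $f$, of the topology and the $Y_i$ up to time $t$, the noises between followers, and an independent random seed.

The problem is \emph{solvable in mean square} if one distributed protocol gives $E[e_i(t)^2]\to0$ for all $i$, all initial positions, all $f\in\mathcal F_b$ and all topologies satisfying A1. \emph{Almost sure solvability} is defined in the same way.

\section{Distributed control of the leader-follower system}\label{design}

We first fix some constants. Let $c_l=\binom{p-1}{l}$, $\mathbf c=(c_1,\dots,c_{p-1})^T$ and $J=\mathrm{diag}\{1,\dots,p-1\}$. Let $F$ be the upper shift matrix of order $p-1$ minus $\mathbf c\,(1,0,\dots,0)$. Its characteristic polynomial is $(s+1)^{p-1}$, so $F^TQ+QF=-I$ has a positive definite solution $Q$. Put $|\zeta|_Q=(\zeta^TQ\zeta)^{1/2}$ and, with the spectral norm,
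\begin{equation}\label{const}
\mu=1\wedge\frac1{4\lambda_{\max}(Q)},\qquad\vartheta=\frac1{4\|QJ\|}\wedge\frac{\mu}{16\beta}.
\end{equation}

The design data are deterministic. They consist of numbers $\epsilon_m\in(0,1/4]$, $d_m>0$, $\lambda_m\ge0$ and a Lipschitz \emph{memory length} $h$ with
\begin{equation}\label{hcond}
0<h(t)\le\vartheta t,\qquad|\dot h(t)|\le\vartheta .
\end{equation}
Define epochs $[t_m,t_{m+1})$ by $t_0=1$, $g_m=\epsilon_mh(t_m)$ and $t_{m+1}=t_m+2g_m$. In all designs below, $t_m\to\infty$.

During the first half of epoch $m$, follower $i$ records the contact time and the mean reading of each link:
\[
D_{ij,m}=\int_{t_m}^{t_m+g_m}a_{ij}\,dt,\qquad
\bar z_{ij,m}=\frac1{D_{ij,m}}\int_{t_m}^{t_m+g_m}dz_{ij}.
\]
It keeps the links in $\mathcal N_{i,m}=\{j:D_{ij,m}\ge d_m\}$ and forms
\[
y_{i,m}=\frac1{2|\mathcal N_{i,m}|}\sum_{j\in\mathcal N_{i,m}}
\mathsf S\big(\bar z_{ij,m},\lambda_m/\sqrt{D_{ij,m}}\big),\qquad
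\mathsf S(x,\theta)=\mathrm{sgn}(x)(|x|-\theta)_+,
\]
with $y_{i,m}=0$ if $\mathcal N_{i,m}$ is empty. Let $q_i=0$ in the first half of the epoch and $q_i=-y_{i,m}/g_m$ in the second. The control and the estimator are
\begin{equation}\label{cont}
u_i=\dot r+\eta_{i1}+q_i,\qquad
\dot\eta_{il}=\eta_{i,l+1}+c_lh^{-l}q_i\quad(1\le l<p),
\end{equation}
where $\eta_{ip}=0$ and the estimates start at zero. If $\lambda_m\equiv0$, the protocol is linear in the measurements.

\begin{rem}
All retained links of a follower have the same weight, however briefly they were active. A rare link towards the leader is thus not swamped by permanent links among the followers, as it is under a common gain.
\end{rem}

Let $\bar\eta_i$ have entries $h^l(\eta_{il}-f^{(l)})$, $1\le l<p$, and put $\zeta_i=\bar\eta_i-\mathbf ce_i$. Differentiation gives the error system
\begin{equation}\label{err}
\begin{aligned}
\dot e_i&=h^{-1}(\zeta_{i1}+c_1e_i)+q_i,\\
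h\dot\zeta_i&=(F+\dot hJ)(\zeta_i+\mathbf ce_i)-h^pf^{(p)}\,(0,\dots,0,1)^T .
\end{aligned}
\end{equation}
The second equation contains neither the topology nor the noise. By \eqref{const} and \eqref{hcond}, almost everywhere,
\begin{equation}\label{zeta}
h\,\tfrac{d}{dt}|\zeta_i|_Q\le-\mu|\zeta_i|_Q+C\big(|e_i|+h^p|f^{(p)}|\big).
\end{equation}
Condition \eqref{hcond} also gives, for $t$ in epoch $m$,
\begin{equation}\label{epoch}
t_{m+1}\le2t_m,\qquad\frac12\le\frac{h(t)}{h(t_m)}\le\frac32,\qquad
\epsilon_m\le\int_{t_m}^{t_{m+1}}\frac{ds}{h(s)}\le4\epsilon_m .
\end{equation}

For $j\in\mathcal N_{i,m}$, let $\xi_{ij,m}=\varrho_{ij}D_{ij,m}^{-1}\int_{t_m}^{t_m+g_m}a_{ij}\,dw_{ij}$ and $\xi^+_{ij,m}=(|\xi_{ij,m}|-\lambda_m/\sqrt{D_{ij,m}})_+$. For other $j$, let $\xi^+_{ij,m}=0$. Define
\[
D_m^*=\frac{\tau g_m}{4n^2T(t_m)},\qquad
R_m=\operatorname*{ess\,sup}_{[t_m,t_{m+1}]}h^p|f^{(p)}|+\frac{\lambda_m}{\sqrt{D_m^*}}+\sum_{i,j}\xi^+_{ij,m}.
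\]
In the next lemma, $\|\cdot\|$ denotes either the $L^2$ norm of a random variable or its modulus on one fixed sample path.

\begin{lem}\label{master}
There is $\epsilon_*=\epsilon_*(n,p)\in(0,1/4]$ with the following property. Assume A1 with $T$ as in A2, and let $f^{(p)}$ be locally bounded. Suppose that, for all $m\ge m_0$ and some numbers $\varphi_m>0$,
\begin{gather}
\epsilon_m\le\epsilon_*,\qquad g_m\ge2T(t_m),\qquad d_m\le D_m^*,\label{reg}\\
\|R_m\|\le\varphi_m,\qquad\varphi_{m+1}\ge(1-\mu\epsilon_m/8)\varphi_m .\label{slow}
\end{gather}
Then there is a finite $K'$ such that, for all $i$, $0\le l<p$ and $m\ge m_0$,
\[
\Big\|\sup_{[t_m,t_{m+1}]}h^l|\eta_{il}-f^{(l)}|\Big\|\le K'\varphi_m .
\]
The second condition in \eqref{slow} holds whenever $t_m^\beta\varphi_m$ is nondecreasing.
\end{lem}

\begin{proof}
Let $e=(e_1,\dots,e_n)^T$ and $e_0=0$. Put
\[
X_m=V(e(t_m)),\qquad Z_m=\max_i|\zeta_i(t_m)|_Q,\qquad G_m=X_m+Z_m+R_m .
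\]
The constants $C$, $C_0$ and those in $O(\cdot)$ below depend only on $p$. We omit the index $m$ on link quantities.

In the first half of the epoch $q_i=0$. By \eqref{err}, \eqref{epoch} and Gronwall's inequality, $|e_i|+|\zeta_i|_Q\le CG_m$ there, and hence $|e_i(t)-e_i(t_m)|\le C\epsilon_mG_m$. For $j\in\mathcal N_i$ it follows that
\[
\bar z_{ij}=\Delta_{ij}+\xi_{ij}+O(\epsilon_mG_m),\qquad\Delta_{ij}=e_i(t_m)-e_j(t_m).
\]
Let $\theta=\lambda_m/\sqrt{D_{ij}}$, and split $\xi_{ij}=\xi'+\xi''$ with $|\xi'|\le\theta$ and $|\xi''|=\xi_{ij}^+$. The number $\mathsf S(\Delta_{ij}+\xi',\theta)$ lies between $0$ and $\Delta_{ij}$. It also lies within $2\theta$ of $\Delta_{ij}$, and $\theta\le R_m$ if $D_{ij}\ge D_m^*$. Since $\mathsf S(\cdot,\theta)$ is $1$-Lipschitz,
\[
\mathsf S(\bar z_{ij},\theta)=\pi_{ij}\Delta_{ij}+O(\epsilon_mG_m+R_m),
\]
where $\pi_{ij}\in[0,1]$, and $\pi_{ij}=1$ whenever $D_{ij}\ge D_m^*$. Consequently
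\begin{equation}\label{step}
e_i(t_m)-y_{i,m}=(Pe(t_m))_i+O(\epsilon_mG_m+R_m).
\end{equation}
Here $P_{ij}=\pi_{ij}/(2|\mathcal N_i|)$ for $j\in\mathcal N_i\setminus\{0\}$, $P_{ii}=1-\sum_{j\in\mathcal N_i}\pi_{ij}/(2|\mathcal N_i|)\ge1/2$, and all other entries vanish.

Let $m\ge m_0$. Since $T\le2T(t_m)$ on the epoch, its first half contains at least $\lfloor g_m/(2T(t_m))\rfloor\ge g_m/(4T(t_m))$ nonoverlapping windows. By A1, every cut $\partial S$ contains a link $(i,j)$ with $D_{ij}\ge D_m^*\ge d_m$. This link is retained and has weight at least $1/(2n)$. Hence $P$ satisfies the hypotheses of Lemma \ref{norm}.

By \eqref{step}, the integral of $|q_i|$ over the epoch is $|y_{i,m}|\le C(X_m+R_m+\epsilon_mZ_m)$. Gronwall's inequality now gives, on the whole epoch,
\begin{equation}\label{within}
|e_i|+|\zeta_i|_Q\le CG_m,\qquad
e_i(t)=e_i(t_m)+\int_{t_m}^tq_i\,ds+O(\epsilon_mG_m).
\end{equation}
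In particular $|e_i|\le C(X_m+R_m+\epsilon_mZ_m)$ on the epoch. Combine \eqref{within} with \eqref{step} and Lemma \ref{norm}, and integrate \eqref{zeta} using $e^{-\mu\epsilon_m}\le1-\mu\epsilon_m/2$. For some $C_0\ge1$ we obtain the pathwise inequalities
\begin{equation}\label{rec}
\begin{aligned}
X_{m+1}&\le(1-\kappa)X_m+C_0\epsilon_m(X_m+Z_m)+C_0R_m,\\
Z_{m+1}&\le(1-\mu\epsilon_m/2+C_0\epsilon_m^2)Z_m+C_0\epsilon_m(X_m+R_m).
\end{aligned}
\end{equation}
For $m<m_0$, \eqref{within} still holds, and so does \eqref{rec} with $4/3$ in place of $1-\kappa$. With Lemma \ref{noise}, this shows that $\|X_{m_0}\|$ and $\|Z_{m_0}\|$ are finite.

Set $L=16C_0/\mu$ and $\epsilon_*=\kappa/(4C_0(1+L))$, so that $C_0\epsilon_*\le\mu/8$. Choose $K\ge4C_0/\kappa$ such that
\begin{equation}\label{ind}
\|X_m\|\le K\varphi_m,\qquad\|Z_m\|\le LK\varphi_m
\end{equation}
holds at $m=m_0$. If \eqref{ind} holds at $m$, then \eqref{rec} gives
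\begin{align*}
\|X_{m+1}\|&\le\big(1-\kappa+\tfrac\kappa4+\tfrac\kappa4\big)K\varphi_m\le K\varphi_{m+1},\\
\|Z_{m+1}\|&\le\big(1-\tfrac{\mu\epsilon_m}2+\tfrac{\mu\epsilon_m}8+\tfrac{\mu\epsilon_m}8\big)LK\varphi_m\le LK\varphi_{m+1}.
\end{align*}
Thus \eqref{ind} holds for all $m\ge m_0$. The conclusion follows from \eqref{within} and $\bar\eta_i=\zeta_i+\mathbf ce_i$. Finally,
$(t_m/t_{m+1})^\beta\ge(1+2\vartheta\epsilon_m)^{-\beta}\ge1-\mu\epsilon_m/8$, which proves the last assertion.
\end{proof}

\subsection{Minimax rate}

Define
\[
h_*=\min\big\{t,(T/b^2)^{1/(2p+1)}\big\},\qquad
\rho=\frac T{h_*}=\max\Big\{\frac Tt,\ (bT^p)^{2/(2p+1)}\Big\}.
\]
Then $b^2h_*^{2p}\le\rho$, with equality when $h_*<t$. By A2, each of $h_*$ and $\Lambda$ is nondecreasing, is at most $t$, and becomes nonincreasing after division by $t^\beta$. Both are therefore Lipschitz, with derivative in $[0,\beta]$.

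All lower bounds use a single deterministic topology $\mathcal G^*$. Let $s_0=1$, $s_{j+1}=s_j+T(s_j)$ and $\mathcal C=\bigcup_j[s_j,s_j+\tau)$. In $\mathcal G^*$, all links between followers are always active, $a_{10}=\chi_{\mathcal C}$, and $a_{i0}=0$ for $i\ge2$. For $t\in[s_j,s_{j+1})$, the interval $[t,t+T(s_j)]$ meets $\mathcal C$ in measure $\tau$. Hence A1 holds for the sets $S$ containing $1$. For the other sets it holds because $T\ge\tau$.

\begin{thm}\label{rate}
Assume A2, and let $1\le i\le n$ and $0\le l<p$.
\begin{enumerate}
\item[(a)] Suppose that $\rho(t)\to0$. Use \eqref{cont} with $h=\vartheta h_*/\beta$, $\epsilon_m=\epsilon_*$, $d_m=D_m^*$ and $\lambda_m=0$. Then, for every $f\in\mathcal F_b$ and every topology satisfying A1,
\[
E\big[(\eta_{il}(t)-f^{(l)}(t))^2\big]\le C\rho(t)\,h_*(t)^{-2l},\qquad t\ge1 .
\]
The constant depends only on $n,p,\beta,\varrho,\tau,T,b$ and a bound on the initial errors.
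\item[(b)] Under $\mathcal G^*$, for every protocol and every $t\ge2$, there is $f\in\mathcal F_b$ with $\max_{j<p}|f^{(j)}(1)|\le1$ and
\[
E\big[(\eta_{il}(t)-f^{(l)}(t))^2\big]\ge c\,(1\wedge\rho(t))\,h_*(t)^{-2l}.
\]
The constant $c>0$ depends only on $p$, $\tau$ and $\varrho_{10}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Condition \eqref{hcond} holds. Both $g_m/T(t_m)$ and $d_m$ are constant multiples of $1/\rho(t_m)$, so \eqref{reg} holds from some deterministic $m_0$ on. On epoch $m$ we have $2^{-\beta}\le\rho(t)/\rho(t_m)\le2$. Lemma \ref{noise} and $bh_*^p\le\sqrt\rho$ therefore give $E[R_m^2]\le C\rho(t_m)$ for all $m$.

Since $t^\beta\sqrt{\rho(t)}$ is nondecreasing, Lemma \ref{master} applies in $L^2$ with $\varphi_m=C\sqrt{\rho(t_m)}$. The first $m_0$ epochs are covered by \eqref{within} and the version of \eqref{rec} with $4/3$. These estimates, and hence $K$, are uniform in the leader and the topology once the initial errors are bounded.

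(b) Let $1\le t'\le t''\le2t'$. At most $1+(t''-t')/T(t')$ of the points $s_j$ lie in $[t',t'']$, and $T(t')\ge T(t'')/2$. Hence
\begin{equation}\label{count}
|\mathcal C\cap[t',t'']|\le\tau\Big(2+\frac{t''-t'}{T(t')}\Big)\le2\tau\Big(1+\frac{t''-t'}{T(t'')}\Big).
\end{equation}
Sum over dyadic intervals, using that $t/T(t)$ is nondecreasing and $p\ge2$. This gives
\begin{equation}\label{info}
\int_1^t\chi_{\mathcal C}(s)\,(s/t)^{2p-2}ds\le3\tau\big(1+t/T(t)\big).
\end{equation}

Let $U$ collect the random seed and all noises other than $w_{10}$, and let $\mathcal Y_t$ be generated by $U$ and $Y_1|_{[1,t]}$. By \eqref{Y} and the Cameron--Martin formula, the laws of these data under two leaders $f_+$ and $f_-$ have relative entropy
\[
\mathrm{KL}=\frac1{2\varrho_{10}^2}\int_1^t\chi_{\mathcal C}\,(f_+-f_-)^2ds .
\]
The Bretagnolle--Huber inequality \citep[Chapter 2]{tsybakov} says that the two error probabilities of any test between them have average at least $\frac14e^{-\mathrm{KL}}$.

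Fix $t\ge2$, evaluate $\rho$ and $h_*$ at $t$, and put $A=2^{-p}\sqrt{1\wedge\rho}/p!$ and $f_-=0$. If $h_*=t$, take $f_+(s)=A(s/t)^{p-1}$. Otherwise let $f_+$ have zero initial data and
\[
f_+^{(p)}=p!\,A\,(h_*/2)^{-p}\chi_{[t-h_*/2,\,t]}.
\]
The height of this function is at most $\sqrt\rho\,h_*^{-p}=b(t)$, so $f_+\in\mathcal F_b$; also $|f_+|\le A$ on $[1,t]$. In both cases $f_+^{(l)}(t)\ge Ah_*^{-l}$, and \eqref{info} or \eqref{count} gives
\[
\int_1^t\chi_{\mathcal C}f_+^2\,ds\le3\tau A^2(1+1/\rho)\le6\tau .
\]
Consider the test that selects the value $f_\pm^{(l)}(t)$ nearer to $\eta_{il}(t)$. Under one of the two leaders it errs with probability at least $\frac14e^{-3\tau/\varrho_{10}^2}$. When it errs, the estimation error is at least $Ah_*^{-l}/2$.
\end{proof}

\begin{rem}
The rates are sharp in $t$ for each fixed $n$. The dependence on $n$ is not optimized: our $\epsilon_*$ is of order $(4n)^{-n}$.
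\end{rem}

\subsection{Mean square and almost sure solvability}

The unfavorable leader in Theorem \ref{rate}(b) depends on $t$, so that result does not by itself rule out convergence for each fixed leader. The next theorem settles this point. Recall $\Lambda$ and $\Theta$ from \eqref{Theta}.

\begin{thm}\label{solv}
Assume A2.
\begin{enumerate}
\item[(a)] The problem is solvable in mean square if and only if $\Theta(t)\to\infty$, that is,
\begin{equation}\label{MS}
T(t)/t\to0\quad\text{and}\quad b(t)T(t)^p\to0 .
\end{equation}
\item[(b)] The problem is solvable almost surely if and only if
\begin{equation}\label{AS}
\int_1^\infty e^{-c\,\Theta(t)}\frac{dt}{\Lambda(t)}<\infty\qquad\text{for every }c>0 .
\end{equation}
\end{enumerate}
Under either condition, a protocol \eqref{cont} with $\lambda_m\equiv0$ makes all errors $\eta_{il}-f^{(l)}$, $0\le l<p$, tend to zero in the corresponding sense. Conversely, consider any protocol and any follower $i$ under $\mathcal G^*$. If $e_i\to0$ in probability for every $f\in\mathcal F_b$, then \eqref{MS} holds. If $e_i\to0$ almost surely for every $f\in\mathcal F_b$, then \eqref{AS} holds.
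\end{thm}

\begin{proof}
Define cells $[\nu_k,\nu_{k+1})$ by $\nu_0=1$ and $\nu_{k+1}=\nu_k+\Lambda(\nu_k)\le2\nu_k$, and put $\Theta_k=\Theta(\nu_k)$. On a cell, $\Lambda$ varies by a factor at most $2^\beta$ and $T$ by a factor at most $2$. Thus \eqref{MS} is equivalent to $\Theta_k\to\infty$, and \eqref{AS} is equivalent to $\sum_ke^{-c\Theta_k}<\infty$ for all $c>0$. In particular, \eqref{AS} implies \eqref{MS}.

\emph{Sufficiency.} Condition \eqref{MS} says that $\rho\to0$, so Theorem \ref{rate}(a) gives mean square convergence.

Now assume \eqref{AS}. Choose $\varsigma_1=1$ and $\varsigma_{k+1}\ge3\varsigma_k$ such that, for $k\ge2$,
\[
\Theta\ge(k+1)^2\ \text{ on }[\varsigma_k,\infty),\qquad
\int_{\varsigma_k}^\infty e^{-\Theta/(k+1)^2}\frac{dt}\Lambda\le2^{-k}.
\]
Let $\omega(\varsigma_k)=k$, and interpolate linearly in $\log t$. Then $\omega\to\infty$, $0\le\dot\omega\le1/t$ and $\Theta/\omega\to\infty$. The function $h=\vartheta\Lambda/(\beta\omega)$ satisfies \eqref{hcond}, and
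\begin{equation}\label{hint}
\frac hT\to\infty,\qquad bh^p\le\omega^{-p}\to0,\qquad
\int_1^\infty e^{-ch/T}\frac{dt}h<\infty\quad\text{for all }c>0 .
\end{equation}
Indeed, for large $k$ the interval $[\varsigma_k,\varsigma_{k+1}]$ contributes at most $C(k+1)2^{-k}$ to the integral.

Use this $h$ with $\epsilon_m=\epsilon_*$, $d_m=D_m^*$ and $\lambda_m=0$. Then \eqref{reg} holds from some $m_0$ on. The number $d_m$ is a constant multiple of $h(t_m)/T(t_m)$, so \eqref{epoch} and \eqref{hint} give $\sum_me^{-cd_m}<\infty$ for every $c>0$. For $x>0$, Lemma \ref{noise} with $\lambda=x\sqrt{d_m}$ shows that
\[
\sum_mE\big[(\xi^+_{ij,m}-x)_+^2\big]<\infty .
\]
Hence $R_m\to0$ almost surely. On such a path, put $\varphi_{m_0}=1+R_{m_0}$ and $\varphi_{m+1}=\max\{(1-\mu\epsilon_*/8)\varphi_m,R_{m+1}\}$. This sequence satisfies \eqref{slow} and tends to zero. Since $h\to\infty$, Lemma \ref{master} gives convergence of all the errors.

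\emph{Necessity.} We work under $\mathcal G^*$ and draw $f\in\mathcal F_b$ at random, independently of $U$ and $w_{10}$. Convergence in probability for every $f$ implies the same under the joint law, by dominated convergence. Almost sure convergence along a sequence of times carries over by Fubini's theorem. Let $\mathcal K=\{k:\Lambda(\nu_k)<\nu_k\}$. We treat the cells in $\mathcal K$ and the remaining cells separately.

\emph{Cells in $\mathcal K$.} Here $\Lambda(\nu_k)^{-p}=b(\nu_k)$. Fix $0<A\le2^{-\beta}/p!$ and independent uniform signs $\sigma_k$. Let $f$ have zero initial data, with $f^{(p)}=\sigma_kp!\,A\,b(\nu_k)$ on cell $k\in\mathcal K$ and $f^{(p)}=0$ elsewhere. By A2, $f\in\mathcal F_b$.

Let $\mathcal H_k$ be generated by $U$, $w_{10}|_{[1,\nu_k]}$ and the signs $\sigma_j$ with $j<k$. Given $\mathcal H_k$, the function $f$ on cell $k\in\mathcal K$ is a known polynomial plus $\sigma_kA((t-\nu_k)/\Lambda(\nu_k))^p$. The two candidates differ by at most $2A$ on the cell, and by exactly $2A$ at its right end. The event $\Omega_k=\{|e_i(\nu_{k+1})|\ge A\}$ belongs to $\mathcal H_{k+1}$. The testing bound above, applied conditionally, and \eqref{count} give
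\begin{equation}\label{cond}
\Pr(\Omega_k\mid\mathcal H_k)\ge\tfrac14\exp\big(-2A^2\tau(2+\Theta_k)/\varrho_{10}^2\big),\qquad k\in\mathcal K .
\end{equation}
Convergence in probability therefore forces $\Theta_k\to\infty$ along $\mathcal K$, if this set is infinite. Under almost sure convergence only finitely many $\Omega_k$ occur. By L\'evy's conditional Borel--Cantelli lemma \citep[Chapter 4]{durrett}, the conditional probabilities in \eqref{cond} then have a finite sum almost surely. Since $A$ can be arbitrarily small, $\sum_{k\in\mathcal K}e^{-c\Theta_k}<\infty$ for all $c>0$.

\emph{Cells outside $\mathcal K$.} Here $\Theta_k=\Psi(\nu_k)$, where $\Psi(t)=t/T(t)$ is nondecreasing. Take $f(t)=\theta t^{p-1}$ with $\theta$ standard normal. Given $\mathcal Y_t$, the variable $\theta$ is normal with variance $1/\mathcal I(t)$ and a mean $\bar\theta(t)$ that is linear in $Y_1$. By \eqref{info},
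\begin{equation}\label{Iup}
\mathcal I(t)=1+\varrho_{10}^{-2}\int_1^t\chi_{\mathcal C}(s)s^{2p-2}ds\le Ct^{2p-2}(1+\Psi(t)).
\end{equation}
If $\Psi$ is bounded, the conditional variance of $f(t)$ is bounded below. As $x_i(t)$ is $\mathcal Y_t$-measurable, $\Pr(|e_i(t)|\ge1)$ is then bounded below too. Convergence in probability thus forces $\Psi\to\infty$, and \eqref{MS} follows.

Assume now almost sure convergence, so that in particular $\Psi\to\infty$. For large $t$, the interval $[t/2,t]$ contains at least $\Psi(t)/4$ nonoverlapping windows, and hence $\mathcal I(t)\ge ct^{2p-2}\Psi(t)$. Together with \eqref{Iup}, this gives an $M>1$ such that $\mathcal I(M^{j+1})\ge2\mathcal I(M^j)$ for all large $j$. Since $\bar\theta$ is a Gaussian martingale, the variables
\[
N_j=M^{j(p-1)}\big(\bar\theta(M^{j+1})-\bar\theta(M^j)\big)
\]
are independent and centered normal. For large $j$,
\begin{equation}\label{var}
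E[N_j^2]=M^{2j(p-1)}\big(\mathcal I(M^j)^{-1}-\mathcal I(M^{j+1})^{-1}\big)\ge c/\Psi(M^j).
\end{equation}

We claim that $N_j\to0$ almost surely. Write $e_i(M^j)=B_j+B_j'$, where $B_j'=M^{j(p-1)}(\bar\theta(M^j)-\theta)$. Then $B_j$ is $\mathcal Y_{M^j}$-measurable and $B_j'$ is conditionally symmetric, so
\[
E\big[1\wedge|e_i(M^j)|\ \big|\ \mathcal Y_{M^j}\big]\ge\tfrac12(1\wedge|B_j|).
\]
If uniformly bounded variables tend to zero almost surely, so do their conditional expectations along an increasing sequence of $\sigma$-fields \citep[Chapter 4]{durrett}. Hence $B_j\to0$, and then $B_j'\to0$. The claim follows from $N_j=M^{1-p}B_{j+1}'-B_j'$.

By the second Borel--Cantelli lemma, $\sum_j\Pr(|N_j|>x)<\infty$ for all $x>0$. A standard normal variable exceeds $y\ge0$ in modulus with probability at least $ce^{-y^2}$. With \eqref{var}, this gives $\sum_je^{-c\Psi(M^j)}<\infty$ for every $c>0$.

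Finally, $\nu_{k+1}=2\nu_k$ for $k\notin\mathcal K$, so each interval $[M^j,M^{j+1})$ contains at most $1+\log_2M$ such points $\nu_k$. Monotonicity of $\Psi$ yields $\sum_{k\notin\mathcal K}e^{-c\Theta_k}<\infty$. This proves \eqref{AS}.
\end{proof}

\begin{rem}
Theorems \ref{rate} and \ref{solv} concern the whole class defined by A1; an individual topology may be more favorable. The follower graph of $\mathcal G^*$ is fixed and complete. Thus assuming balance, or allowing communication among the followers, changes neither the solvability conditions nor the order of the minimax error.
\end{rem}

\subsection{Unknown network}

The designs above use $n$, $\tau$ and $T$. For nearly polynomial leaders, the threshold $\lambda_m$ makes this information unnecessary.

\begin{thm}\label{univ}
Let $\omega:[1,\infty)\to[4,\infty)$ be nondecreasing and unbounded, and take $\vartheta$ from \eqref{const} with $\beta=1$. Use \eqref{cont} with
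\[
h(t)=\vartheta t,\qquad\epsilon_m=1/\omega(t_m),\qquad d_m=1,\qquad\lambda_m^2=\omega(t_m)\log t_m .
\]
Suppose that $t^{p+1/2}f^{(p)}(t)$ is bounded, that A1 holds for some $\tau$ and some $T$ as in A2, and that
\[
\Phi(t):=\omega(t)^2\,T(t)\,t^{-1}\log t\to0 .
\]
Then, for every $n$, $\varrho$, $i$ and $0\le l<p$, we have $(\eta_{il}(t)-f^{(l)}(t))^2=O(\Phi(t)t^{-2l})$ as $t\to\infty$, both in expectation and almost surely.
\end{thm}

\begin{proof}
We have $\epsilon_m\to0$ and $g_m/T(t_m)\to\infty$, so \eqref{reg} holds for large $m$. The first term of $R_m$ is $O(t_m^{-1/2})$, and $\lambda_m^2/D_m^*=O(\Phi(t_m))$. By Lemma \ref{noise},
\[
E\big[(\xi^+_{ij,m})^2\big]\le16\varrho^2\,t_m^{-\omega(t_m)/(4\varrho^2)}=O(t_m^{-3}).
\]
Eventually $g_m\ge2\tau$, so $\sum_mt_m^{-2}<\infty$. Hence $t_m(\xi^+_{ij,m})^2\to0$ almost surely. Since $1/t=O(\Phi(t))$, we get $R_m=O(\sqrt{\Phi(t_m)})$ in $L^2$ and almost surely.

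The function $t\sqrt{\Phi(t)}$ is nondecreasing. Both versions of Lemma \ref{master} therefore apply, with $\varphi_m$ a multiple of $\sqrt{\Phi(t_m)}$. It remains to note that $\Phi(t_m)\le2\Phi(t)$ on epoch $m$.
\end{proof}

\begin{rem}
With $\omega=4+\sqrt{\log t}$, the condition is $T=o(t/\log^2t)$. The mean square error is then within a factor $O(\log^2t)$ of the minimax order $T/t$.
\end{rem}

\subsection{Unbalanced topology with a common gain}

\citet{hufeng} observed in a simulation that their own protocol can converge without balance. Lemma \ref{norm} proves this for sufficiently large gains. In their setting $\dot x_0=\alpha\mathbf v_0$ and $\dot{\mathbf v}_0=\mathbf a_0$, with $\alpha$ and $\mathbf a_0$ known, and the protocol reads
\begin{equation}\label{HF}
dx_i=\alpha\mathbf v_i\,dt-k\alpha\sum_jdz_{ij},\qquad
d\mathbf v_i=\mathbf a_0\,dt-\gamma k\alpha\sum_jdz_{ij}.
\end{equation}

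\begin{prop}
Let $\alpha>0$ be continuous and bounded, with $\int_1^\infty\alpha=\infty$ and $\int_1^\infty\alpha^2<\infty$. Let the switching be deterministic and measurable, with vertex $0$ globally reachable at every time. If $\gamma>0$ and $k\ge2\gamma/(n\kappa)$, then under \eqref{HF} the errors $x_i-x_0$ and $\alpha\mathbf v_i-\dot x_0$ tend to zero in mean square.
\end{prop}

\begin{proof}
Let $H_{ii}=\sum_{j=0}^na_{ij}$ and $H_{ij}=-a_{ij}$ for distinct followers $i,j$. At every time, $P=I-H/(2n)$ satisfies the hypotheses of Lemma \ref{norm}. Put $\zeta_i=\mathbf v_i-\mathbf v_0-\gamma e_i$. In the clock $\int\alpha\,dt$, the noise-free error system is
\[
e'=2nk(P-I)e+\gamma e+\zeta,\qquad\zeta'=-\gamma\zeta-\gamma^2e .
\]
Hence $W=\gamma V(e)+2V(\zeta)$ satisfies, almost everywhere,
\[
W'\le-\gamma(2nk\kappa-3\gamma)V(e)-\gamma V(\zeta)\le-\gamma W/2 .
\]
The transition matrix from $s$ to $t$ thus has norm at most $C\exp(-\frac\gamma2\int_s^t\alpha)$. By the It\^o isometry,
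\[
E\big[|e(t)|^2+|\zeta(t)|^2\big]\le Ce^{-\gamma\int_1^t\alpha}+C\int_1^t\alpha(s)^2e^{-\gamma\int_s^t\alpha}ds .
\]
The right side tends to zero by dominated convergence. Boundedness of $\alpha$ gives the statement on velocities.
\end{proof}

\section{An example}\label{ex}

We evaluate Theorems \ref{rate} and \ref{solv} for a second-order leader, $p=2$, with $\tau=1$.

First let $T(t)=t^\phi$ with $0\le\phi\le1$, and let the unknown acceleration be bounded by $b(t)=t^{-\psi}$ with $\psi\ge0$. Then $\Theta=\min\{t^{1-\phi},t^{\psi/2-\phi}\}$. The problem is solvable, in either sense, exactly when $\phi<1$ and $\psi>2\phi$. The minimax mean square position error is then of order
\[
t^{-\min\{1-\phi,\ 2(\psi-2\phi)/5\}}.
\]
For bounded windows and $\psi\ge5/2$, the mean square position and velocity errors are of orders $t^{-1}$ and $t^{-3}$. For $\phi=3/4$ and $\psi=2$, they are of orders $t^{-1/5}$ and $t^{-21/10}$.

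The two notions of solvability differ on logarithmic scales. The formulas in the table are required only for large $t$, and $s\ge0$.
\begin{center}
\begin{tabular}{llll}
\hline
$T(t)$&$b(t)$&Solvable in mean square&Solvable almost surely\\
\hline
$1$&$(\log t)^{-s}$&iff $s>0$&iff $s>2$\\
$t/(\log\log t)^s$&$0$&iff $s>0$&iff $s>1$\\
\hline
\end{tabular}
\end{center}
For $T\equiv\tau$ the topology $\mathcal G^*$ is time invariant. So even on this fixed graph, all leaders whose unknown acceleration is at most $1/\log(et)$ can be tracked in mean square, but no protocol tracks all of them almost surely.

\section{Conclusions}\label{con}

Under the cut condition A1 and the monotonicity assumption A2, we have found exact worst-case conditions for mean square and almost sure tracking from noisy relative positions, together with the minimax mean square rates. Distributed protocols without communication meet the lower bounds for centralized ones, up to constants that may depend on the network size. The best dependence on that size remains open, as does adaptation to an unknown manoeuvre bound $b$ beyond the case covered by Theorem \ref{univ}.

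\end{document}
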